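# Inverting Calibration: Sharp Limits on Recovering a Text Population from Its Real-to-Rewrite Density Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference with source-conditioned LLM rewrites corrects generation shift through the density ratio between real and generated text. Because rewrites are produced from real texts, the unknown population appears in both the numerator and the denominator of this ratio. We ask how much of the population the ratio determines. The answer is governed by the overlap bound $M$ on the ratio and the maximal correlation $\rho$ between a text and its rewrite. If $\rho M<1$, a ratio with mean absolute error $\eta$ determines the whole population to within order $\eta^\kappa$ in total variation, whatever the size of the text space. The optimal exponent is $\kappa=2\log(\rho M)/\log(\rho^2M)$. We also find the optimal exponent for reversible generators, which is larger. If $\rho M\ge1$, a correctly specified logistic ratio with one feature can imitate any finite statistical experiment. Ratio models of finite pseudo-dimension therefore make the population uniformly learnable exactly when $\rho M<1$. Near this threshold, logistic models with $p\ge4$ features and suitably bounded logits require order $p\varepsilon^{-2}\log\{1/(1-\rho M)\}$ real texts for accuracy $\varepsilon$, and this many suffice.

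**Keywords:** density-ratio calibration; source-conditioned generation; quasi-stationary distributions; perturbation bounds; sample complexity

## 1 Introduction

Model-assisted Semantic Inference (MaSI; Anonymous, 2027) estimates an outcome mean from a few labeled texts and their LLM rewrites. It weights generated scores by the ratio $w=dP/dQ$ of the real law to the generated law, assumes that $w$ is bounded, and fits it by logistic classification. The analysis treats $w$ as a nuisance. However, a generator with transition kernel $K$ produces $Q=PK$, so

$$P=w\cdot(PK).\tag{1}$$

An assumption about $w$ is thus an equation for the population itself. We ask when an approximately known ratio determines $P$, how accurately it does so, and how many real texts are needed when only a model for the ratio is given.

For an unconditional generator the answer is immediate: $Q$ is known, and the error in $wQ$ equals the error in $w$. This underlies noise-contrastive estimation (Gutmann & Hyvärinen, 2012). Its conditional variant classifies ordered pairs and posits a model for $P$ (Ceylan & Gutmann, 2018), whereas (1) involves only the two marginal laws. Ponde et al. (2026) select a rewriting kernel that preserves the human distribution, which corresponds to $w\equiv1$.

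Equation (1) says that $P$ is a quasi-stationary law of the chain $K$ with survival probabilities proportional to $w$. For irreducible $K$ and positive $w$, uniqueness follows from the Perron–Frobenius theorem, as in the recovery arguments of Hansen & Scheinkman (2009) and Ross (2015). Stability has been studied under minorization conditions (Del Moral, 2004; Ferrari & Marić, 2007) and by spectral perturbation of the killed process (Rudolf & Wang, 2021). The condition of Ferrari and Marić, that regeneration outpace killing, is an analogue of our $\rho M<1$. Keller & Liverani (1999) show that perturbations small only in a weak norm can give Hölder stability. Classification controls only an average error, and we need a bound that depends on $K$ through $\rho$ alone. To our knowledge, neither the optimal modulus nor the sample complexity was known for this problem.

We give three results. First, we determine the modulus of recovery up to constants, for general and for reversible generators. Second, we show that at and above $\rho M=1$, one-feature logistic calibration can reproduce any finite family of populations. Third, we prove learnability below the threshold and find the order at which the logistic sample complexity diverges there.

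## 2 Problem Setup

Let $\mathcal X$ be a finite set of texts. No constant below depends on its size. A *generator* is a Markov kernel $K$ with a stationary law $\pi>0$. Inner products, adjoints and $\|\cdot\|_2$ refer to $L_2(\pi)$. Write $K_0g=Kg-\pi(g)$. The *retention* of the generator is

$$\rho(K)=\|K_0\|_{L_2(\pi)\to L_2(\pi)},$$

the maximal correlation between a draw from $\pi$ and its rewrite. The generator is *reversible* if $K=K^*$.

The population $P$ need not equal $\pi$. Its rewrites have law $Q=PK$, and $w$ is a *ratio for $P$* if (1) holds. Fix $0<\rho<1<M$.

**Assumption A (retention and overlap).** The generator has $\rho(K)\le\rho$, and $P$ has a ratio with $0\le w\le M$.

A class $\mathcal W\subseteq[0,M]^{\mathcal X}$ defines the *calibrated model* $\mathcal P(K,\mathcal W)$, consisting of the populations that have a ratio in $\mathcal W$. The *logistic class* with features $T:\mathcal X\to\mathbb R^p$ consists of the functions $\exp(\gamma_0+\gamma^\top T)$ bounded by $M$.

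Let $n_\varepsilon(K,\mathcal W)$ be the least number of i.i.d. real texts from which some estimator achieves $\mathrm{TV}(\widehat P,P)\le\varepsilon$ with probability at least $2/3$, for every $P\in\mathcal P(K,\mathcal W)$. The estimator knows $K$ and $\mathcal W$, so it may simulate any number of rewrites.

MaSI imposes overlap on learned coordinates. Our upper bounds apply to those coordinates when the law of a rewrite's coordinates depends only on the source's coordinates. Our logistic lower bounds need no such condition: a ratio that is a function of $T$ is also the ratio between the two laws of $T$.

## 3 Recovering the Population from a Ratio

Suppose $\delta:=1-\rho M>0$. For any $v:\mathcal X\to[0,M]$, viewed also as a multiplication operator, define

$$f_v=(I-vK_0^*)^{-1}v,\qquad P_v=f_v\,\pi.\tag{2}$$

The inverse has norm at most $1/\delta$. In general $P_v$ is a signed measure. If $f=dP/d\pi$, then (1) reads $f=w(1+K_0^*f)$. Hence $P_w=P$ and $\|f\|_2\le M/\delta$.

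Subtracting the equations for $f$ and $f_v$ gives $(I-vK_0^*)(f-f_v)=(w-v)K^*f$. Since $K^*f=dQ/d\pi$, every score $h$ satisfies

$$P(h)-P_v(h)=Q\{\psi\,(w-v)\},\qquad \psi=(I-K_0v)^{-1}h.\tag{3}$$

Even for bounded $h$, the function $\psi$ can be very large on rare texts. Its tail determines how much a calibration error is amplified.

## 4 Theoretical Guarantees

Theorem 1 gives the modulus of recovery, Theorem 2 describes calibrated models at and above the threshold, and Theorem 3 gives the sample complexity. Appendices B–E contain the proofs.

### 4.1 The Sharp Recovery Exponent

For $\rho M<1$, define $0<a<b$ by

$$(a,b)=\begin{cases}\left(\log\dfrac1{\rho M},\ \log\dfrac1\rho\right)&\text{for general generators},\\[2ex]\left(\operatorname{arcosh}\dfrac1{\rho M},\ \operatorname{arcosh}\dfrac1\rho\right)&\text{for reversible generators}.\end{cases}$$

In either case, put

$$q=\frac{2b}{b-a}>2,\qquad \kappa=\frac{q-2}{q-1}=\frac{2a}{a+b}.\tag{4}$$

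**Theorem 1 (Optimal modulus of recovery).** *Let $\rho M<1$. For either class of generators, there are constants $c,C,\eta_0>0$, depending only on $(\rho,M)$, with the following properties.*

*(a) Under Assumption A, every $v:\mathcal X\to[0,M]$ satisfies*

$$\|P-P_v\|_1\le C\,\{Q|w-v|\}^{\kappa}.$$

*(b) For every $0<\eta\le\eta_0$, some generator in the class has $\rho(K)\le\rho$ and admits populations $P,P'$, with ratios $w,w'$ taking values in $[1/M,M]$, such that*

$$(PK+P'K)|w-w'|\le\eta,\qquad \|P-P'\|_1\ge c\,\eta^\kappa .$$

At fixed $\rho$, as $\delta\downarrow0$, the exponent has order $\delta$ in general and order $\sqrt\delta$ under reversibility.

Theorem 1 also bears on the outcome mean $\mu=\mathbb E(Y)$. Given a ratio $v$ and a predictor $|h|\le1$, both fixed before sampling, consider

$$\widehat\mu=P_v(h)+\frac1n\sum_{i=1}^n\{Y_i-h(X_i)\}.$$

Its variance is $\operatorname{Var}\{Y-h(X)\}/n$, with no auxiliary source-group term. Its bias is at most $C\eta^\kappa$ when $Q|w-v|\le\eta$. No other function of $(K,v,h)$ in place of $P_v(h)$ has worst-case bias of smaller order: take $v=w$ and $h=\operatorname{sign}(P-P')$ in part (b).

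Classifiers are often analyzed in squared error. In that metric there is a second transition.

**Corollary 1 (Recovery from squared error).** *Under the conditions of Theorem 1(a), suppose $Q(w-v)^2\le s^2$ with $0<s\le1/2$. Then*

$$\|P-P_v\|_1\le C\begin{cases}s,&q>3,\\ s\sqrt{\log(1/s)},&q=3,\\ s^{2\kappa},&q<3.\end{cases}$$

*The orders for $q\ne3$ are optimal. The condition $q>3$ means $\rho^2M^3<1$ for general generators and $\rho^2M^2(M+3)<4$ for reversible ones.*

### 4.2 Universality at and above the Threshold

**Theorem 2 (One feature imitates every finite experiment).** *Let $\rho M\ge1$ and $\eta>0$, and let $R_1,\dots,R_J$ be arbitrary laws on a finite set. There is a finite text space containing their supports, a generator with $\rho(K)\le\rho$, and a one-feature logistic class whose calibrated model contains populations $P_1,\dots,P_J$ with*

$$\max_i\mathrm{TV}(P_i,R_i)\le\eta .$$

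Samples of size $n$ from $P_i$ and $R_i$ differ by at most $n\eta$ in total variation. Any lower bound for testing among finitely many such laws therefore transfers to a correctly specified logistic calibration model, even with unlimited generation.

### 4.3 The Number of Real Texts

**Theorem 3 (Learnability threshold and critical rate).** *Let $0<\varepsilon\le1/32$.*

*(a) If $\rho M<1$, $\rho(K)\le\rho$, and $\mathcal W$ has pseudo-dimension at most $p$, where $p\ge1$, then*

$$n_\varepsilon(K,\mathcal W)\le C(\rho,M)\,p\,\varepsilon^{-2}\log(1/\varepsilon).$$

*(b) There are $c,C>0$, depending only on $M$, such that the following holds for $p\ge4$, $0<\delta\le c\varepsilon^7$ and $2\log(1/\delta)\le B\le1/\delta$:*

$$c\,\frac{p}{\varepsilon^2}\log\frac1\delta\ \le\ \sup_{K,\mathcal W}n_\varepsilon(K,\mathcal W)\ \le\ C\,\frac{p}{\varepsilon^2}\log\frac1\delta .$$

*The supremum runs over generators with $\rho(K)\le(1-\delta)/M$ and over $p$-feature logistic classes restricted to $|\log w|\le B$.*

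*(c) If $\rho M\ge1$, then $n_\varepsilon(K,\mathcal W)$ is unbounded over generators with $\rho(K)\le\rho$ and one-feature logistic classes.*

Suppose $\rho M<1<\rho^2M^3$. The population can then be learned at nearly the parametric rate. Yet, by Corollary 1, parametric accuracy of the ratio alone does not guarantee that rate.

## 5 Examples

**Origin of the threshold.** On $\{1,2,\circ\}$, let $\sigma=1/M$. State $i\in\{1,2\}$ stays put with probability $\sigma$ and otherwise moves to $\circ$. State $\circ$ moves to each of $1,2$ with probability $\sigma/2$ and otherwise stays put. This irreducible, reversible generator has eigenvalues $1,\sigma,0$, so $\rho(K)M=1$. Every population $(\theta,1-\theta,0)$ has the ratio $(M,M,0)$. Thus no version of Theorem 1(a) holds when $\rho M\ge1$, in either class.

**Size of the exponents.** The simulations of Anonymous (2027) use retention $0.5$ and $0.7$ along the outcome direction. At those values, (4) gives:

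| $\rho$ | $M$ | $\kappa$, general | $\kappa$, reversible |
|---|---|---|---|
| 0.5 | 1.50 | 0.59 | 0.75 |
| 0.7 | 1.25 | 0.54 | 0.74 |
| 0.7 | 1.40 | 0.11 | 0.37 |

## 6 Conclusion and Discussion

The strength of a calibration assumption depends on $\rho M$. Below one, the ratio is a stable parametrization of the entire population, and a low-dimensional ratio model is a low-dimensional population model. At or above one, the same assumption gives no sample-size guarantee that is uniform over generators.

The upper bounds treat $K$ as known and make no claim about computation. The generators constructed for Theorems 2 and 3 are not reversible. We have not determined the critical sample complexity for reversible generators, for unrestricted logits, or for a fixed two-sided overlap bound. We also do not show that the logarithm at $q=3$ in Corollary 1 is necessary.

## A Notation, Cited Tools, and Proof Roadmap

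Write $\pi(g;E)=\pi(g\mathbf 1_E)$. Measures are row vectors, $\|\cdot\|_1$ is total absolute mass, and $\mathrm{TV}=\|\cdot\|_1/2$. Constants may change between lines. They depend on $(\rho,M)$ in Appendices B and C, and only on $M$ in Appendices D and E unless stated otherwise.

We use three standard results.

- **Selection** (Devroye & Lugosi, 2001). Given laws $P_1,\dots,P_N$ and $n$ draws from any $P$, the minimum-distance estimate satisfies $\mathbb E\|\widehat P-P\|_1\le3\min_i\|P_i-P\|_1+C\sqrt{\log(2N)/n}$, with $C$ universal.
- **Packing** (Haussler, 1995). In a class of $[0,1]$-valued functions of pseudo-dimension $p$, a subset that is $r$-separated in $L_1(\pi)$, $0<r\le1$, has at most $e(p+1)(2e/r)^p$ elements.
- **Fano's inequality.** Suppose $\mathrm{KL}(P_i\|\bar P)\le D$ for $i=1,\dots,N$. If $i$ can be identified from $n$ draws with probability at least $t$ under every $P_i$, then $nD\ge t\log N-\log2$.

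Appendix B bounds the tails in (3) and proves the recovery bound. Appendix C constructs the extremal pairs. Appendix D builds a generator whose population is selected by the ratio on a few rare texts, and proves Theorem 2. Appendix E uses these results to prove Theorem 3.

## B Tail Control and the Recovery Bound

### B.1 An Endpoint Tail Estimate

The reversible case below uses Agmon's weighted-energy method (Agmon, 1982), with power weights as in the Stroock–Varopoulos inequality (Varopoulos, 1985). Similar hyperbolic-cosine relations describe $L_p$ spectra of regular trees (Kamber, 2019).

**Lemma B.1 (Tails under overlap).** *Let $\rho(K)\le\rho$, $\rho M<1$, and $A\in\{K,K^*\}$. If $0\le u\le MAu$ and $\|u\|_2\le D$, then*

$$G(\lambda):=\pi(u^2;u\ge\lambda)\le C(\rho,M,D)\,\lambda^{2-q}\qquad(\lambda>0),$$

*with $q$ given by (4) for the relevant class.*

*Proof.* **General generators.** Iteration gives

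$$u\le M^tA^tu\le DM^t+M^t|A^tu-\pi(u)|.$$

On $\{u\ge2DM^t\}$ we therefore have $u\le2M^t|A^tu-\pi(u)|$. Since $q=2\log(1/\rho)/\log M$,

$$G(2DM^t)\le4D^2(\rho M)^{2t}=4D^2(M^t)^{2-q}.$$

Monotonicity and $G\le D^2$ give the claim for all $\lambda$.

**Reversible generators.** Replacing $u$ by $u+1$ and $D$ by $D+1$, we may assume $u>0$.

*Step 1: a scalar inequality.* Put $\beta=a/b=1-2/q$ and

$$c_2=\beta\frac{\sinh a}{\sinh b},\qquad c_1=\cosh a-c_2\cosh b,\qquad \Phi(s)=c_1+c_2\cosh s .$$

The derivative of $\Phi(s)-\cosh(\beta s)$ is $\sinh s\,\{c_2-\beta\sinh(\beta s)/\sinh s\}$. The quotient $\sinh(\beta s)/\sinh s$ is strictly decreasing, so the difference has its unique minimum on $[0,\infty)$ at $s=b$, where it vanishes.

Hence $\Phi(s)\ge\cosh(\beta s)$ and $\Phi(0)>1$. Since $0<c_2<1$, we get $c_1>0$. Also,

$$c_1\rho+c_2=\rho\cosh a=1/M.\tag{B.1}$$

The function $[\Phi(s)-\cosh\{\beta(s-1)_+\}]/\cosh s$ is continuous and positive on $[0,\infty)$, and it tends to $c_2$. It is therefore at least some $c_3>0$.

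*Step 2: a capped weight.* Fix $\lambda>0$ and set $W=\min(u,\lambda)^{q/2-1}$ and $z=uW$. Draw $X\sim\pi$ and $X'\sim K(X,\cdot)$, and mark values at $X'$ with primes. Let $s=|\log(z/z')|$ and $t=|\log(W/W')|$.

Multiply $u\le MKu$ by $uW^2$, integrate, and use reversibility:

$$\|z\|_2^2\le M\,\mathbb E(zz'W/W')=M\,\mathbb E(zz'\cosh t).\tag{B.2}$$

Both $W$ and $z$ are nondecreasing functions of $u$, so $s=|\log(u/u')|+t$. Moreover $t\le(q/2-1)|\log(u/u')|$. Together these give $t\le\beta s$.

On $E=\{\max(u,u')\ge e\lambda\}$ we have the stronger bound $t\le\beta(s-1)_+$. To see this, suppose $u\ge u'$. If $u'\ge\lambda$, then $t=0$. Otherwise $\log(u/u')\ge1+\log(\lambda/u')$, so $s\ge1+t/\beta$.

Step 1 now gives $\cosh t\le\Phi(s)-c_3\mathbf 1_E\cosh s$. We also have $zz'\cosh s=(z^2+z'^2)/2$ and $\mathbb E(zz')\le\pi(z)^2+\rho\|z\|_2^2$. Substituting in (B.2),

$$\frac{\|z\|_2^2}{M}\le(c_1\rho+c_2)\|z\|_2^2+c_1\pi(z)^2-c_3\,\pi(z^2;u\ge e\lambda).$$

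By (B.1), the terms in $\|z\|_2^2$ cancel. Thus

$$\lambda^{q-2}G(e\lambda)\le(c_1/c_3)\,\pi(z)^2.\tag{B.3}$$

*Step 3: closing the estimate.* Fix $\bar\lambda$ and let $N=\sup_{0<r\le\bar\lambda}r^{q-2}G(r)<\infty$. Choose $\theta\in(0,1/2)$ with $(q-2)\theta>q/2-2$. For $r\le\bar\lambda$,

$$G(r)\le D^{2(1-\theta)}N^\theta r^{-(q-2)\theta}.$$

Since $\pi(u;u\ge r)\le G(r)/r$, every $\lambda\le\bar\lambda$ satisfies

$$\pi(z)\le D+(q/2-1)\int_1^{\max(1,\lambda)}r^{q/2-3}G(r)\,dr\le D+CN^\theta .$$

Then (B.3) gives $N\le C(1+N^{2\theta})$. Because $2\theta<1$, this bounds $N$ independently of $\bar\lambda$. □

### B.2 Proof of Theorem 1(a)

Take $|h|\le1$, let $\psi$ be as in (3), and put $g=K^*f=dQ/d\pi$. Then $g=K^*(wg)\le MK^*g$ and $\|g\|_2\le M/\delta$.

We also have $\|\psi\|_2\le1/\delta$ and $\psi=h+K(v\psi)-\pi(v\psi)$. Hence $|\psi|\le D_0+MK|\psi|$ with $D_0=1+M/\delta$. It follows that $u=|\psi|+D_0/(M-1)$ satisfies $u\le MKu$.

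Apply Lemma B.1 to $g$ and $u$. With $U=\max(|\psi|,g)$, we obtain

$$\|U\|_2\le C,\qquad \pi(U^2;U>\lambda)\le C\lambda^{2-q}.\tag{B.4}$$

Splitting (3) according to whether $U\le\lambda$ gives

$$|P(h)-P_v(h)|\le\pi\bigl(|\psi|\,g\,|w-v|;U\le\lambda\bigr)+C\lambda^{2-q}.\tag{B.5}$$

The first term is at most $\lambda\eta$, where $\eta=Q|w-v|$. Choose $\lambda=\eta^{-1/(q-1)}$, or let $\lambda\to\infty$ if $\eta=0$, and take the supremum over $h$. □

The first term in (B.5) is also at most $\lambda^2\pi|w-v|$. Optimizing again yields

$$\|P-P_v\|_1\le C\{\pi|w-v|\}^{1-2/q}.\tag{B.6}$$

## C Extremal Generators

### C.1 Completion by Restart

**Lemma C.1 (Completion without loss of contraction).** *Let $S$ be a substochastic matrix with $\pi S\le\pi$ and $\|S\|_{L_2(\pi)\to L_2(\pi)}\le\rho$. Put*

$$\ell=1-S1,\qquad Z=\pi(\ell)\in[1-\rho,1],\qquad r=(\pi-\pi S)/Z .$$

*Then $K(x,y)=S(x,y)+\ell(x)r(y)$ is a generator with stationary law $\pi$ and $\rho(K)\le\rho$. It is reversible if $S=S^*$.*

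*Proof.* The measure $r$ is a probability law, and $\pi K=\pi S+Zr=\pi$. For centered $\varphi$, put $d=-r(\varphi)$. Then $K\varphi=S(\varphi+d)-d$, and this function is centered. Hence

$$\|K\varphi\|_2^2=\|S(\varphi+d)\|_2^2-d^2\le\rho^2(\|\varphi\|_2^2+d^2)-d^2\le\rho^2\|\varphi\|_2^2 .$$

If $S=S^*$, then $r(y)=\pi(y)\ell(y)/Z$, so $\pi(x)K(x,y)$ is symmetric. □

### C.2 Proof of Theorem 1(b)

Fix an integer $L\ge1$ and a small $\tau>0$ independent of $L$. We use one of two ladders, each with a distinguished *tip*.

- **Directed ladder.** The sites are $t=-L,\dots,L$, with tip $0$ and masses $\pi_t=\tau\rho^{2(L-|t|)}$. Set $S(t,t+1)=\rho^2$ for $t<0$ and $S(t,t+1)=1$ for $0\le t<L$.
- **Reversible ladder.** The sites are $t=0,\dots,L$, with tip $L$ and masses $\pi_t=\tau e^{-2bt}$. Set $S(t,t\pm1)=(\rho/2)e^{\mp b}$ whenever the target is a site.

In the orthonormal basis $\mathbf 1_t/\sqrt{\pi_t}$, the first matrix is $\rho$ times a shift, and the second is $\rho/2$ times the adjacency matrix of a path. Both have norm at most $\rho$. Both are substochastic with $\pi S\le\pi$; for the second this uses $\rho\cosh b=1$.

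Let $\mathcal X$ consist of two copies of the ladder and a state $\circ$ carrying the remaining $\pi$-mass. Let $S$ have a zero row and column at $\circ$, and apply Lemma C.1. Each ladder has $\pi$-mass and $r$-mass $O(\tau)$, uniformly in $L$.

*The populations.* For $s\in\{1,M\}$, let $w^s$ equal $s$ at the tip of a ladder and $M$ at its other sites. On that ladder, solve

$$y^s=w^s\cdot(y^sS+r).$$

The Neumann series converges because $\rho M<1$, and it shows that $0\le y^1\le y^M$. The density of $y^s$ has $L_2(\pi)$-norm $O(\sqrt\tau)$, so its mass is $O(\tau)$. At the tip,

$$y^1_{\rm tip}=(y^1S+r)_{\rm tip}\le(y^MS+r)_{\rm tip}=y^M_{\rm tip}/M.\tag{C.1}$$

Let $\widetilde P$ equal $y^M$ on the first ladder and $y^1$ on the second. Choose $\widetilde P(\circ)=1-O(\tau)$ so that $\widetilde P(\ell)=1$. Then $\widetilde PK=\widetilde PS+r$, and $\widetilde P$ has the prescribed ratios on the ladders. Its ratio at $\circ$ is $1+O(\tau)$, which lies in $[1/M,M]$ for small $\tau$.

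Normalize $\widetilde P$, whose mass is $1+O(\tau)$, to obtain $P$. Exchange the ladders to obtain $P'$. The two ratios differ only at the tips, so

$$(PK+P'K)|w-w'|\le Cy^M_{\rm tip},\qquad \|P-P'\|_1\ge c\|y^M-y^1\|_1.\tag{C.2}$$

We claim that

$$y^M_{\rm tip}\asymp e^{-(a+b)L},\qquad \|y^M-y^1\|_1\ge ce^{-2aL}.\tag{C.3}$$

*Directed ladder.* Here $r_{-L}=\tau/Z$ and $r_t=0$ for $-L<t\le0$. Thus $y^s_0=s(\tau/Z)(\rho^2M)^L$. Beyond the tip, the difference $y^M-y^1$ is multiplied by $M$ at each site. Therefore

$$y_L^M-y^1_L=(M-1)(\tau/Z)(\rho M)^{2L},$$

which proves (C.3).

*Reversible ladder.* Here $r_t=0$ for $0<t<L$. Put $\xi^s_t=y^s_t/\sqrt{\pi_t}$, and represent the restart terms by the boundary values

$$\xi_{-1}=\sqrt\tau\,e^{b}/Z,\qquad \xi_{L+1}=\sqrt\tau\,e^{-b(L+1)}/Z .$$

At every site where $w^s=M$, the equation becomes $\xi_{t-1}+\xi_{t+1}=2\cosh(a)\,\xi_t$. Since $b>a$,

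$$\xi^M_L=\frac{\xi_{-1}\sinh a+\xi_{L+1}\sinh\{a(L+1)\}}{\sinh\{a(L+2)\}}\asymp e^{-aL}.$$

The difference $d=\xi^M-\xi^1$ satisfies the same recurrence for $0\le t<L$, with $d_{-1}=0$. By (C.1), $d_L\ge(1-1/M)\xi_L^M$. Hence

$$d_0=d_L\,\frac{\sinh a}{\sinh\{a(L+1)\}}\ge ce^{-2aL},$$

which again proves (C.3).

Choose the least $L$ with $Ce^{-(a+b)L}\le\eta$. Equations (C.2) and (C.3) give the theorem. □

### C.3 Proof of Corollary 1

By Cauchy–Schwarz under $Q$, the first term in (B.5) is at most $s\,\pi(U^3;U\le\lambda)^{1/2}$. For $\lambda\ge1$, (B.4) gives

$$\pi(U^3;U\le\lambda)\le\int_0^\lambda\pi(U^2;U>t)\,dt\le C+C\int_1^\lambda t^{2-q}\,dt .$$

Taking $\lambda=s^{-2/(q-1)}$ yields the three upper bounds.

For $q<3$, optimality follows from Theorem 1(b) and $(w-w')^2\le M|w-w'|$. For $q>3$, use the generator that draws uniformly from two texts, and compare the ratios $(1,1)$ and $(1+s,1-s)$ for small $s$.

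Finally, $q>3$ is equivalent to $b<3a$. This gives the stated conditions, using $\cosh3a=4\cosh^3a-3\cosh a$ in the reversible case. □

## D Selecting a Population through Rare Texts

### D.1 The Gate Construction

Let $(R_j)_{j\in\Gamma}$ be finitely many laws on a finite set $\Omega$. Let $\alpha$ be a positive law on $\Gamma$, and put $\nu=\sum_j\alpha_jR_j$. Discard the points where $\nu=0$. We call the elements of $\Gamma$ *gates*.

For $\sigma\in[1/(2M),1/M]$ and small $k>0$, define a kernel on $\Omega\sqcup\Gamma\sqcup\{\circ\}$ by

$$\begin{aligned}K(x,\cdot)&=\sigma\delta_x+k^2\alpha+(1-\sigma-k^2)\delta_\circ,&&x\in\Omega,\\ K(\circ,\cdot)&=\sigma\nu+k^2\alpha+(1-\sigma-k^2)\delta_\circ,\\ K(j,\cdot)&=\sigma\delta_j+kR_j+(1-\sigma-k)\delta_\circ,&&j\in\Gamma.\end{aligned}$$

Here a subscripted $\delta$ denotes a point mass.

**Lemma D.1 (Retention of the gate generator).** *There are $C_0,k_0>0$, depending only on $M$, such that $\rho(K)\le\sigma+C_0k^2$ for $k\le k_0$.*

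*Proof.* The stationary law is $\pi_\Omega\nu+\pi_\Gamma\alpha+\pi_\circ\delta_\circ$, where

$$\pi_\Gamma=\frac{k^2}{1-\sigma+k^2},\qquad \pi_\Omega=\sigma(1-\pi_\Gamma)+k\pi_\Gamma .$$

Both $\pi_\Omega$ and $\pi_\circ$ are bounded away from zero. Decompose the centered functions orthogonally as $V_0\oplus V_\Omega\oplus V_\Gamma$. Functions in $V_0$ are constant on each of the three parts, and functions in the other two spaces are supported on the indicated part.

On $V_\Gamma$, the kernel acts as $\sigma I$. For $\varphi\in V_\Omega$, the function $K\varphi-\sigma\varphi$ lies in $V_\Gamma$ and equals $kR_j(\varphi)$ at gate $j$. Jensen's inequality gives $\sum_j\alpha_jR_j(\varphi)^2\le\nu(\varphi^2)$. Thus $V_\Omega\oplus V_\Gamma$ is invariant, and the norm of $K$ on it is at most

$$\sigma+k\sqrt{\pi_\Gamma/\pi_\Omega}=\sigma+O(k^2).$$

For $\varphi\in V_0$, the function $K\varphi$ is centered and constant off $\Gamma$. On $\Gamma$ it equals $y=k\varphi_\Omega+\sigma\varphi_\Gamma+(1-\sigma-k)\varphi_\circ$. So $V_0$ is invariant, and Cauchy–Schwarz gives

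$$\|K\varphi\|_2^2=\frac{\pi_\Gamma y^2}{1-\pi_\Gamma}\le\frac{\pi_\Gamma}{1-\pi_\Gamma}\left(\frac{k^2}{\pi_\Omega}+\frac{\sigma^2}{\pi_\Gamma}+\frac1{\pi_\circ}\right)\|\varphi\|_2^2=\{\sigma^2+O(k^2)\}\|\varphi\|_2^2 .\qquad\square$$

**Lemma D.2 (Calibrated populations).** *Let $w>0$ be constant on $\Omega$, with $\sigma w_j<1$ at every gate. Put*

$$z_j=\frac{k^2\alpha_jw_j}{1-\sigma w_j},\qquad z=\sum_jz_j,\qquad z_\circ=w_\circ\{1-\sigma-k^2+(1-\sigma-k)z\}.$$

*Suppose $z_\circ<1$ and*

$$(1/w_\Omega-\sigma)(1-z_\circ)=kz+\sigma z_\circ.\tag{D.1}$$

*Then $w$ is a ratio for the population*

$$P=\frac1{1+z}\left[(1-z_\circ)\frac{k\sum_jz_jR_j+\sigma z_\circ\nu}{kz+\sigma z_\circ}+\sum_jz_j\delta_j+z_\circ\delta_\circ\right].\tag{D.2}$$

*Moreover,*

$$\mathrm{TV}\Bigl(P,\sum_j\frac{z_j}{z}R_j\Bigr)\le z+z_\circ+\frac{z_\circ}{kz}.\tag{D.3}$$

*Proof.* Let $\widetilde P=(1+z)P$. It gives mass one to $\Omega\cup\{\circ\}$. Therefore $\widetilde PK(j)=\sigma z_j+k^2\alpha_j=z_j/w_j$ and $\widetilde PK(\circ)=z_\circ/w_\circ$. On $\Omega$, equation (D.1) gives

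$$\widetilde PK=\sigma\widetilde P+k\sum_jz_jR_j+\sigma z_\circ\nu=\widetilde P/w_\Omega .$$

This proves (1). For (D.3), the mass of $P$ outside $\Omega$ is at most $z+z_\circ$, and the weight of $\nu$ within $\Omega$ is at most $z_\circ/(kz)$. □

### D.2 Proof of Theorem 2

Take $\Gamma=\{1,\dots,J\}$ and $\alpha_j\propto\Lambda^{-j}$, where $\Lambda>1$ is large. Set $\sigma=1/M-C_0k^2$, so that $\rho(K)\le1/M\le\rho$ by Lemma D.1. Use the single feature

$$T=0\text{ on }\Omega,\qquad T(j)=\Lambda^{-2j},\qquad T(\circ)=k^{-3}.$$

We let $k\downarrow0$ with $J$ and $\Lambda$ fixed. Implicit constants in this proof may depend on them.

For an index $i$ and $\phi\in[k^{7/4},k]$, consider the logistic function

$$w=\sigma^{-1}\exp\{-\phi(1+\Lambda^{2i}T)\}.$$

It is below $M$ for small $k$, because $\phi/k^2\to\infty$. Uniformly over this range of $\phi$,

$$z_j=\{1+o(1)\}\frac{k^2\alpha_j}{\sigma\phi\,(1+\Lambda^{2(i-j)})},\qquad z\asymp\frac{k^2}{\phi},\qquad z_\circ=O\bigl(e^{-k^{-5/4}}\bigr).$$

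The left side of (D.1) has order $\phi$, and the right side has order $k^3/\phi$. Their difference is negative at $\phi=k^{7/4}$ and positive at $\phi=k$. Some $\phi$ therefore solves (D.1). Let $P_i$ be the resulting population.

The right side of (D.3) tends to zero. The weights $z_j/z$ converge to weights proportional to $1/(\Lambda^{j-i}+\Lambda^{i-j})$, which put total mass at most $4/(\Lambda-1)$ on $j\ne i$. Choose $\Lambda$ with $4/(\Lambda-1)<\eta$, and then $k$ small enough for all $i$. □

## E Sample Complexity: Proof of Theorem 3

### E.1 Upper Bounds

For part (a), constants may depend on $\rho$. Among the members of $\mathcal W$ that are ratios of populations, choose a maximal $r$-separated set in $L_1(\pi)$, with $r=(c\varepsilon)^{q/(q-2)}$.

For small $c$, (B.6) shows that the corresponding $N$ populations cover the model within $\varepsilon/10$ in $\|\cdot\|_1$. The packing bound gives $\log(2N)\le Cp\log(1/\varepsilon)$. Selection and Markov's inequality show that $C\varepsilon^{-2}\log(2N)$ texts suffice.

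For part (b), let $P,P'$ have ratios $w,w'$ in the class. The identity preceding (3) gives

$$\|P-P'\|_1\le\delta^{-1}\|w-w'\|_\infty\|K^*f\|_2\le M^2\delta^{-2}\|\log w-\log w'\|_\infty .$$

The log-ratios lie in a sup-norm ball of radius $B$ in a space of dimension at most $p+1$. By comparison of volumes, an $r$-separated subset has at most $(1+2B/r)^{p+1}$ elements. Take $r=\varepsilon\delta^2/(10M^2)$ and select as before. Since $B\le1/\delta$ and $\delta\le\varepsilon$, we get $\log(2N)\le Cp\log(1/\delta)$.

### E.2 The Lower Bound in Part (b)

*Construction.* Put $G=\lfloor p/2\rfloor-1\ge p/5$ and $J=\lfloor\delta^{-1/3}\rfloor$. Let

$$\Omega=\{1,\dots,G\}\times\{-1,1\}^{\mathbb Z_J},\qquad \Gamma=\{1,\dots,G\}\times\mathbb Z_J,$$

with $\alpha$ uniform, and define

$$R_{g,j}(g',x)=\mathbf 1\{g'=g\}\,2^{-J}(1+16\varepsilon x_j).$$

Set $\sigma=(1-2\delta)/M$ and $k^2=\delta/(C_0M)$. Lemma D.1 gives $\rho(K)\le(1-\delta)/M$.

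For $\theta\in\mathbb Z_J^G$, set

$$w_{g,j}=M\exp\bigl[\cos\{2\pi(j-\theta_g)/J\}-1\bigr],\qquad w_\circ=\delta^2,$$

and define $w_\Omega$ by (D.1). These functions are logistic in $2G+2\le p$ features: the indicators of $\Gamma$ and $\circ$, and a cosine and a sine on the gates of each group.

*The selected population.* The gates $(g,\theta_g)$ contribute exactly $1/(2C_0J)$ to $z$. A gate at cyclic distance $d\ge1$ from $\theta_g$ has $1-\sigma w_{g,j}\ge cd^2/J^2$. All such gates together contribute at most $C\delta J\le C/J^2$.

Thus $z\asymp1/J$, $kz\asymp\delta^{5/6}$ and $z_\circ=O(\delta^2)$. For small $\delta$, equation (D.1) gives $1/M\le1/w_\Omega\le2/M$. Hence $w\le M$ and $|\log w|\le2\log(1/\delta)\le B$. The population $P_\theta$ of Lemma D.2 belongs to the model, and (D.3) yields

$$\mathrm{TV}(P_\theta,\bar R_\theta)\le C/J\le\varepsilon/2,\qquad \bar R_\theta=\frac1G\sum_gR_{g,\theta_g}.$$

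*Separation.* A Hamming ball of radius $G/2$ in $\mathbb Z_J^G$ has at most $2^GJ^{G/2}$ points. Greedy selection therefore gives $N\ge(\sqrt J/2)^G$ indices at pairwise Hamming distance $d_H\ge G/2$. For two such indices,

$$\mathrm{TV}(\bar R_\theta,\bar R_{\theta'})=8\varepsilon\,d_H(\theta,\theta')/G\ge4\varepsilon .$$

The corresponding populations are at least $3\varepsilon$ apart, so an $\varepsilon$-accurate estimator identifies the index.

*Information.* By (D.2), the masses of $\Omega$, $\Gamma$ and $\circ$ do not depend on $\theta$. Let $\bar P$ have these masses and be uniform within each part.

Within both $\Omega$ and $\Gamma$, the group $g$ is uniform under $P_\theta$. Conditionally on $\Omega$, the density relative to the uniform law lies in $[1-16\varepsilon,1+16\varepsilon]$. Conditionally on $\Gamma$, it is at most $J$. The chain rule gives

$$\mathrm{KL}(P_\theta\|\bar P)\le(16\varepsilon)^2+C\frac{\log J}{J}\le C\varepsilon^2,$$

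where the last step uses $\delta\le c\varepsilon^7$. Fano's inequality now requires

$$n\ge c\,\varepsilon^{-2}G\log J\ge c\,p\,\varepsilon^{-2}\log(1/\delta).$$

### E.3 Part (c)

Suppose some $n\ge1$ suffices for every generator and one-feature class. Apply Theorem 2 to the laws $R_j(x)=2^{-J}(1+x_j/2)$ on $\{-1,1\}^J$, with $\eta=1/(100n)$.

These laws are pairwise $1/4$ apart in total variation, so the populations $P_j$ are more than $2\varepsilon$ apart. The estimator identifies $j$ under $P_j$ with probability at least $2/3$. It therefore does so under $R_j$ with probability at least $2/3-n\eta>1/2$.

Each $R_j$ has divergence at most $1/4$ from the uniform law. Fano's inequality gives $n/4\ge\tfrac12\log J-\log2$, which fails for large $J$. □
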